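# A Short Proof of the Greedy Guarantee for Budgeted Profit Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a non-negative monotone submodular influence function $\Gamma$, positive additive node costs $c$, and a budget $B$, budgeted profit maximization asks for a set $S$ with $c(S)\le B$ that maximizes $\Gamma(S)-c(S)$. Guo et al. proved that their algorithm GEAR, given exact values of $\Gamma$, earns profit at least $\frac12\left((1-\frac1e)\Gamma(S)-c(S)\right)$ for every feasible $S$. Their proof has five cases and invokes an earlier theorem on the unconstrained problem. We give a self-contained proof in three short steps, by inspecting the algorithm at a single moment of its run. For the same algorithm and under the same assumptions, the proof yields the stronger bound $\frac13\Gamma(S)-\frac12c(S)$.

## 1 Introduction

Given a social network and a diffusion model, *influence maximization* [9] looks for seed nodes with a large expected influence spread. *Profit maximization* [11] subtracts the cost of the seeds from their spread, and *budgeted profit maximization (BPM)* also caps that cost. Profit is submodular, but it can decrease and can be negative, so the classical greedy guarantees do not apply to it.

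Guo et al. [5] address BPM with the algorithm GEAR, which runs the cost-effective greedy rule within the budget and compares the result with the best single node. Their main theorem [5, Theorem 3.1] assumes a value oracle for the spread $\Gamma$ and states that the output $S^o$ satisfies

$$\Gamma(S^o)-c(S^o)\ \ge\ \frac12\cdot\max_{S:\,c(S)\le B}\left(\Big(1-\frac1e\Big)\Gamma(S)-c(S)\right). \tag{1}$$

Their proof, the only earlier one we know, separates five cases according to which nodes are rejected and how the greedy set overlaps the maximizer in (1). Three cases rest on the logarithmic guarantee of Jin et al. [7] and a calculus estimate. Another uses a fractional node, an inductive product bound, and the arithmetic-geometric mean inequality.

These tools all serve to produce the constant $1-1/e$. We observe that this constant is not needed: since $\frac12(1-\frac1e)<\frac13$, it is enough to reach $\frac13$, and a single threshold does so. We choose the threshold from the profit that GEAR eventually earns, and pause the run when no candidate exceeds it. At that moment little has been spent, so every rejected node is expensive. The comparison with single nodes then shows that the rejected nodes do not exceed the threshold either.

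Our contributions are as follows:

- We prove (1) directly from monotonicity and submodularity. The proof uses no earlier approximation theorem, no recurrence, and no case analysis of how the run ends.
- For every non-negative monotone submodular $\Gamma$ given by a value oracle, and positive additive costs, the same proof raises the coefficient of $\Gamma(S)$ from about $0.316$ to $\frac13$. The algorithm and the coefficient of $c(S)$ are unchanged.

Threshold arguments are well established, and Section 2.2 identifies the ones we build on. The sampling procedures of [5] and their probabilistic analysis are outside the scope of this paper.

## 2 Preliminary

Let $V$ be a finite set of nodes. Each node $v$ has a cost $c_v>0$, and $c(S)=\sum_{v\in S}c_v$. Given a budget $B>0$, a set $S$ is *feasible* if $c(S)\le B$. We write $V_B=\{v\in V\mid c_v\le B\}$.

### 2.1 Problem Definition

**Influence function.** Let $\Gamma:2^V\to\mathbb R_{\ge0}$, and let $\Delta(v\mid A)=\Gamma(A\cup\{v\})-\Gamma(A)$. We assume that $\Gamma$ is *monotone* and *submodular*, that is,

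$$0\le\Delta(v\mid A')\le\Delta(v\mid A)\qquad\text{whenever }A\subseteq A'\text{ and }v\notin A'.$$

The expected spread has these properties under both the independent cascade and the linear threshold model [9]. We use two immediate consequences. First, for $v\notin A$,

$$\Delta(v\mid A)\le\Delta(v\mid\emptyset)\le\Gamma(\{v\}). \tag{2}$$

Second, adding the nodes of $S\setminus A$ to $A$ one at a time gives

$$\Gamma(S)\le\Gamma(A\cup S)\le\Gamma(A)+\sum_{v\in S\setminus A}\Delta(v\mid A). \tag{3}$$

**Definition 2.1 (Budgeted Profit Maximization).** The *profit* of a set $S$ is $\mathcal P(S)=\Gamma(S)-c(S)$. The BPM problem asks for a feasible set of maximum profit.

### 2.2 Profit Maximization and Threshold Methods

We review the closest earlier work. None of these results is used in our proof.

- **ROI Greedy** [7]. This algorithm for the unconstrained problem adds the node of largest influence-to-cost ratio for as long as that ratio exceeds $1$. Its profit is at least $\mathcal P(S^*)-c(S^*)\ln\frac{\Gamma(S^*)}{c(S^*)}$, where $S^*$ is an unconstrained optimum. The analysis in [5] builds on this bound.

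- **Cost-scaled thresholds** [8, 12]. Nikolakaki et al. and Kazemi et al. accept a node only if its marginal value exceeds an inflated multiple of its cost. The profit of the chosen set then controls its cost. They use this idea to design algorithms for several settings, including a cardinality constraint.

- **Knapsack thresholds** [14]. Yu et al., extending the streaming method of Badanidiyuru et al. [1], obtain a $(\frac13-\epsilon)$-approximation for maximizing $\Gamma$ alone under a budget. They fix a ratio threshold, distinguish whether half of the budget has been spent, and treat a node costing at least half of the budget as a solution by itself.

Our proof combines the last two ideas and applies them to GEAR, which has no tunable threshold. The step specific to our argument is the choice of threshold. It appears only in the analysis, and it is determined by the profit of the output and the cost of the comparison set.

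## 3 Guarantee for BPM

Section 3.1 recalls GEAR and states the results. Section 3.2 proves them.

### 3.1 GEAR Algorithm

GEAR maintains a greedy set $S^+$ and a candidate set $V'$. The *ratio* of a candidate $v$ is $\Delta(v\mid S^+)/c_v$. Each iteration takes a candidate of largest ratio, and the loop stops if that ratio is at most $1$. Otherwise the candidate is *accepted* if it fits in the budget and *rejected* if it does not. Ties are broken arbitrarily. Algorithm 1 restates the algorithm of [5], omitting a flag that has no effect on the output.

**Algorithm 1: GEAR [5]**

```
Input:  node set V, value oracle Γ, costs c, budget B
Output: a feasible set S^o
1  S⁺ ← ∅,  V' ← V_B
2  while V' ≠ ∅ do
3      u ← a node v ∈ V' maximizing Δ(v | S⁺) / c_v
4      if Δ(u | S⁺) ≤ c_u then break
5      if c(S⁺) + c_u ≤ B then S⁺ ← S⁺ ∪ {u}
6      V' ← V' \ {u}
7  return a most profitable set S^o among S⁺ and the sets {v}, v ∈ V_B
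```

**Theorem 3.1.** *Let $\Gamma$ be non-negative, monotone and submodular, let the costs be positive, and let $B>0$. For every feasible set $S$, the output $S^o$ of GEAR satisfies*

$$\Gamma(S^o)-c(S^o)\ \ge\ \frac13\,\Gamma(S)-\frac12\,c(S). \tag{4}$$

Because $e<3$, we have $\frac12(1-\frac1e)<\frac13$. Since $\Gamma\ge 0$, maximizing over $S$ gives the theorem of Guo et al.

**Corollary 3.2** ([5, Theorem 3.1]). *Under the same assumptions, GEAR satisfies Inequality (1).*

**Remark.** Nothing about diffusion is assumed. Theorem 3.1 therefore also covers the general problem noted in [5]: maximizing a non-negative monotone submodular function minus a cost, with a budget on that cost.

### 3.2 Theoretical Analysis

**Proof of Theorem 3.1.** Let $p=\mathcal P(S^o)$. The profit of $S^+$ starts at $\Gamma(\emptyset)\ge0$ and rises with each accepted node. By Line 7, the number $p$ is therefore non-negative, and it is at least the profit of every intermediate greedy set and of every single node of $V_B$. In particular, (4) holds for $S=\emptyset$. Fix a non-empty feasible set $S$, and put

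$$C=c(S),\qquad r=\frac{2p}{C}.$$

Pause GEAR the first time it reaches Line 2 with no candidate of ratio greater than $1+r$. This moment exists, because the loop ends only when no candidate has ratio greater than $1$. Let $A$ be the greedy set at the pause.

**Step 1: $c(A)\le C/2$.** Each node $u\in A$ was accepted with ratio greater than $1+r$, so it raised the profit by more than $r\,c_u$. If $c(A)>C/2$, this would give $\mathcal P(A)>r\,c(A)\ge rC/2=p$, which is impossible.

**Step 2: $\Delta(v\mid A)\le(1+r)\,c_v$ for every $v\in S\setminus A$.** If $v$ is still a candidate, this holds by the choice of the pause. Otherwise, since $v\in V_B$, it has been rejected, and so $c(A)+c_v>B\ge C$. Step 1 gives $c_v>C/2$. Hence, by (2),

$$\Delta(v\mid A)-c_v\ \le\ \mathcal P(\{v\})\ \le\ p\ =\ rC/2\ \le\ r\,c_v.$$

**Step 3: summation.** By (3) and the two steps above,

$$\Gamma(S)\ \le\ \mathcal P(A)+c(A)+\sum_{v\in S\setminus A}\Delta(v\mid A)\ \le\ p+\frac C2+(1+r)\,C\ =\ 3p+\frac32\,C.$$

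Dividing by $3$ gives (4). $\square$

**Remark (zero costs).** The ratio in Line 3 is undefined for a node of cost zero. Such nodes can be allowed by reading $x/0$ as $+\infty$ for $x>0$ and as $0$ for $x=0$. The three steps use only that $C>0$ and $c(S)\le C\le B$. They thus apply unchanged when $c(S)>0$. When $c(S)=0$, apply them with any $C\in(0,B]$ and let $C\to0$.

## 4 Additional Related Works

Comparing the cost-effective greedy set with the best single element goes back to Wolsey [13] and Khuller et al. [10]. When no cost is subtracted from the objective, a recent preprint of Baliga et al. [2] determines the ratio of this method to be about $0.42944$. For profit maximization under a cardinality constraint, the Distorted Greedy algorithm of Harshaw et al. [6] earns at least $(1-\frac1e)\Gamma(S^*)-c(S^*)$, where $S^*$ is an optimum. Cui et al. [3] study constrained profit maximization over data streams, and Gong et al. [4] study it under a budget. These works concern other objectives or other algorithms than the ones analyzed here.

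## 5 Conclusion

We have proved the guarantee of Guo et al. for GEAR by examining one intermediate greedy set. For a non-negative monotone submodular $\Gamma$ with a value oracle and positive additive costs, the argument gives profit at least $\frac13\Gamma(S)-\frac12c(S)$ for every feasible $S$, which improves the original bound. We do not claim that the coefficient $\frac13$ is the best possible for GEAR.

## References

[1] Ashwinkumar Badanidiyuru, Baharan Mirzasoleiman, Amin Karbasi, and Andreas Krause. 2014. Streaming Submodular Maximization: Massive Data Summarization on the Fly. In *SIGKDD*.

[2] Kundan Baliga, Aiden Xie, and Aditya Byju. 2026. Greedy+Singleton for Knapsack-Constrained Monotone Submodular Maximization Has Approximation Ratio Exactly $\beta^\star\approx0.42944$. arXiv:2611.13575.

[3] Shuang Cui, Kai Han, Jing Tang, and He Huang. 2023. Constrained Subset Selection from Data Streams for Profit Maximization. In *WWW*. 1822–1831.

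[4] Suning Gong, Qingqin Nong, Yue Wang, and Dingzhu Du. 2024. Budget-Constrained Profit Maximization without Non-negative Objective Assumption in Social Networks. *J. Glob. Optim.*

[5] Qintian Guo, Chen Feng, Jieming Shi, Jing Tang, Xiaofang Zhou, and Sibo Wang. Efficient Algorithms for Budgeted Profit Maximization with Theoretical Guarantees. Theorem numbers and our description of the proof refer to the manuscript version.

[6] Chris Harshaw, Moran Feldman, Justin Ward, and Amin Karbasi. 2019. Submodular Maximization beyond Non-negativity: Guarantees, Fast Algorithms, and Applications. In *ICML*. 2634–2643.

[7] Tianyuan Jin, Yu Yang, Renchi Yang, Jieming Shi, Keke Huang, and Xiaokui Xiao. 2021. Unconstrained Submodular Maximization with Modular Costs: Tight Approximation and Application to Profit Maximization. *Proc. VLDB Endow.* 14, 10, 1756–1768.

[8] Ehsan Kazemi, Shervin Minaee, Moran Feldman, and Amin Karbasi. 2021. Regularized Submodular Maximization at Scale. In *ICML*. 5356–5366.

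[9] David Kempe, Jon M. Kleinberg, and Éva Tardos. 2003. Maximizing the Spread of Influence through a Social Network. In *SIGKDD*. 137–146.

[10] Samir Khuller, Anna Moss, and Joseph Naor. 1999. The Budgeted Maximum Coverage Problem. *Inf. Process. Lett.* 70, 1, 39–45.

[11] Wei Lu and Laks V. S. Lakshmanan. 2012. Profit Maximization over Social Networks. In *ICDM*. 479–488.

[12] Sofia Maria Nikolakaki, Alina Ene, and Evimaria Terzi. 2020. An Efficient Framework for Balancing Submodularity and Cost. arXiv:2002.07782.

[13] Laurence A. Wolsey. 1982. Maximising Real-Valued Submodular Functions: Primal and Dual Heuristics for Location Problems. *Math. Oper. Res.* 7, 3, 410–425.

[14] Qilian Yu, Easton Li Xu, and Shuguang Cui. 2016. Streaming Algorithms for News and Scientific Literature Recommendation: Submodular Maximization with a $d$-Knapsack Constraint. arXiv:1603.05614.
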